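# How Many Meek Drivers Can a Parking Lot Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cars enter a one-dimensional lot at rate $\lambda$, and each leaves at unit rate. Among them are meek drivers, who arrive at rate $\mu$ and park just behind the last car. Krapivsky and Redner suggested that a few such drivers park at distance about $\lambda$ from the target when the majority is prudent or optimistic. We determine how far this is true. An optimistic majority keeps the steady-state span of order $\lambda$ for $\mu\le\ln\lambda+O(1)$, and no strategy does so when $\mu-\ln\lambda\to\infty$. A prudent majority is far more fragile. For fixed $\mu$ and $\lambda\to\infty$, its span is of order $\lambda$ for $\mu\le1$, asymptotic to $\lambda^2/[2(2-\mu)]$ for $1<\mu<2$, equal to $\lambda^{3+o(1)}$ for $\mu=2$, and exponentially large in $\lambda$ for $\mu>2$.

## 1. Introduction

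Some drivers never search for a good parking spot and simply stop behind the last parked car. Do they inconvenience anyone else? If they do, can the other drivers repair the damage?

Krapivsky and Redner [1] compared three strategies, called meek, prudent and optimistic, in a lot that holds $\lambda$ cars on average. When everyone is meek, the cars drift to a distance of order $e^\lambda$ from the target. The other two strategies keep the lot compact, and the prudent one has the lower cost. They also remarked that a few meek drivers would park at distance about $\lambda$ if the majority used either of these two strategies.

The homogeneous populations have their own literature. The meek lot is a model of microtubule growth [2]. The optimistic lot is the infinite-server queue with ranked servers, whose span is studied in [3–5]. Threshold rules between optimism and prudence were introduced in [6], which also proposed heterogeneous populations as a topic for study. We know of no earlier analysis of a meek minority.

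We show that an optimistic majority tolerates about $\ln\lambda$ meek cars in the lot, and that this is the most any strategy can achieve. For a prudent majority, the remark in [1] fails once the average number of meek cars is a constant greater than one. With an average of three meek cars among $\lambda$, the span is already exponentially large.

In the next section we define the model and state the results. Section 3 collects facts about the number of cars. Section 4 gives the bound for an arbitrary majority and shows that optimism attains it. Section 5 treats the prudent majority.

## 2. Parking Strategies

The target is at $0$ and the spots are $1,2,\dots$. Parking is instantaneous, parked cars do not move, and stays are independent exponential variables of mean one. Let $N$ be the number of cars. The *span* $L$ is the position of the last (rightmost) car, with $L=0$ for an empty lot.

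A *vacancy* is an empty spot in $[1,L]$, and a *gap* is a maximal run of vacancies. The lot is *full* if it has no vacancy. The strategies of [1] are:

1. **Meek:** take spot $L+1$.
2. **Prudent:** take the left end of the rightmost gap, or $L+1$ if the lot is full.
3. **Optimistic:** take the empty spot nearest the target.

Meek drivers and all other drivers arrive in independent Poisson streams of rates $\mu$ and $\nu=\lambda-\mu$. Thus $\mu$ is the average *number* of meek cars in the lot. All statements concern the steady state, and $\langle\cdot\rangle$ denotes an average.

**Theorem 1 (arbitrary and optimistic majorities).**

(a) *Let $\mu\ge1$. However the other drivers park, for every integer $x\ge1$,*
$$\Pr(L<x)\le 4xe^{-\mu}+C/\mu,$$
*where $C$ is an absolute constant.*

(b) *If the other drivers are optimistic and $0<\mu\le2\ln\lambda$, then as $\lambda\to\infty$, uniformly in $x>0$,*
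$$\Pr\big(L>\lambda+\lambda^{2/3}+x\big)\le 3e^\mu/x+o(1).$$

Hence some strategy keeps $L/\lambda$ bounded in probability if and only if $\mu-\ln\lambda$ is bounded above.

**Theorem 2 (prudent majority).** *Let the other drivers be prudent. Fix $\mu\ge0$ and let $\lambda\to\infty$.*

(a) *If $\mu<1$, then $\langle L\rangle/\lambda\to1$. If $\mu=1$, then $\lambda\le\langle L\rangle=O(\lambda)$.*

(b) *If $1<\mu<2$, then*
$$\frac{L}{\lambda^2}\to\frac1{2(2-\mu)}\quad\text{in probability.}$$

(c) *If $\mu=2$, then $\ln L/\ln\lambda\to3$ in probability.*

(d) *If $\mu>2$, there is $c(\mu)>0$ such that $\Pr\big(e^{c(\mu)\lambda}\le L\le\lambda e^\lambda\big)\to1$.*

## 3. Dynamics of the Number of Cars

The number of cars does not depend on the strategy. It is a reversible birth–death process with a Poisson distribution of mean $\lambda$. The same holds for the number of meek cars, with mean $\mu$. We need the following form of the emptying-time estimate in [1].

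**Lemma 1.** *Consider a stationary stream of cars of rate $\rho$. Let $U$ be the time since none of its cars was present, and $Y$ the number of its arrivals since then. Then $\langle U\rangle\le2e^\rho$ and $\langle Y\rangle\le3e^\rho$.*

*Proof.* The mean time to pass from $j$ cars to $j-1$ is
$$u_j=\sum_{i\ge0}\frac{\rho^i}{j(j+1)\cdots(j+i)}.$$
This decreases with $j$, and $\rho u_2\le u_1=(e^\rho-1)/\rho$. By reversibility,
$$\langle U\rangle=\sum_{j\ge1}\Pr(\mathrm{Poisson}(\rho)\ge j)\,u_j\le u_1+\rho u_2\le2u_1.$$
Also, $Y$ is distributed as the number of departures before the next emptying, so $\langle Y\rangle=\rho+\rho\langle U\rangle$. ∎

Put
$$T=\ln^2\lambda,\qquad w=\lambda^{2/3}.$$
Call an event *overwhelmingly likely* if it fails with probability $O(\lambda^{-k})$ for every $k$. By Poisson and exponential tail bounds, it is overwhelmingly likely that throughout the time interval $[0,2\lambda^4]$,
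$$|N-\lambda|\le w,\qquad\text{and no car is present for as long as }T.\tag{1}$$

Next consider a counting process whose intensity is at most a power of $\lambda$. It is a time change of a Poisson process. So it is overwhelmingly likely that, on every subinterval of $[0,2\lambda^4]$,
$$|\text{number of events}-\Lambda|\le T(1+\sqrt\Lambda),\tag{2}$$
where $\Lambda$ is the integrated intensity on that subinterval.

We apply such estimates only to polynomially many processes, started at stopping times. By a union bound we may assume that they all hold. From now on $\lambda$ is large, and constants may depend on the fixed parameters of the argument in which they occur.

## 4. Meek Minority and Optimistic Majority

### 4.1 A bound for every strategy

*Proof of Theorem 1(a).* Let $n=2x$. Label the last $n$ meek arrivals $1,\dots,n$ in chronological order, and imagine a meek car $n+1$ arriving now.

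Call car $j\le n$ *secure* if, for every $k\in(j,n+1]$, at least one of the cars $j,\dots,k-1$ is present when $k$ arrives. By induction on $k$, all later meek cars park beyond the position of a secure car. Secure cars therefore have distinct positions, all less than the position $L+1$ of car $n+1$. So $L$ is at least the number of secure cars, whatever the majority does.

Let $q_m$ be the probability that $m$ consecutive meek cars have all left when the next one arrives. This decreases with $m$, and $q_1=1/(1+\mu)$. If $\Gamma$ is the sum of three interarrival times, then $q_3\le\langle\Gamma^3\rangle=60/\mu^3$.

The $i$th most recent meek car is present with probability $r^i$, where $r=\mu/(1+\mu)$. If the last $m$ have left, then either no meek car is present or an older one is. Thus
$$q_m\le e^{-\mu}+\sum_{i>m}r^i=e^{-\mu}+\mu r^m.$$
Using this for $m>\mu^2$, and the bounds on $q_1$ and $q_3$ otherwise, gives
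$$\Pr(j\text{ is not secure})\le\sum_{m\le n}q_m\le ne^{-\mu}+O(1/\mu).$$
If $L<x$, more than half of the $n$ cars are not secure. Markov's inequality finishes the proof. ∎

### 4.2 Optimism attains the bound

*Proof of Theorem 1(b).* Observe the lot at time $\lambda^4$, and apply Lemma 1 to the meek stream. Since $\langle U\rangle\le2\lambda^2$, we have $U\le\lambda^3$ with probability $1-o(1)$.

An optimistic driver parks at a position no greater than the number of cars just after her arrival. By (1), every optimistic car present during the last $U$ time units lies in $[1,\lambda+w]$. Each meek arrival adds one to the span, so $L\le\lambda+w+Y$. Now apply Markov's inequality to $Y$. ∎

## 5. Prudent Majority

We first give the heuristic picture behind Theorem 2. Prudent drivers repair the far end of the lot first, so the last cars form an almost solid block, which we call a convoy. Its right end gains cars at rate $\mu$ and loses them at rate one. Its left end loses cars at rate one, and these are not replaced: a driver who passes the convoy continues to the *left* end of the next gap.

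For $1<\mu<2$, the convoy therefore moves away from the target while shrinking at speed $2-\mu$. The drivers who pass it park one behind another, exactly as if they were meek. They form a moving packet like the one described in [1,2], whose speed is the convoy's deficit of cars, $(2-\mu)t$. If the packet reaches the convoy in time, it replenishes it. Its range is
$$\int_0^{\lambda/(2-\mu)}(2-\mu)t\,dt=\frac{\lambda^2}{2(2-\mu)},$$
and the span settles at this distance.

We now give the proofs. Write $\mathcal G$ for the generator of the process.

### 5.1 $\mu\le1$

*Proof of Theorem 2(a).* Let $I=1$ if spot $L-1$ is a vacancy, and $I=0$ otherwise. Set
$$a=\frac1{\lambda+2},\qquad\phi=L-aI,\qquad\gamma=1-\mu+a.$$
When the lot is not full, the changes of $\phi$ have the following upper bounds.

| Event | Rate | $I=0$ | $I=1$ |
|---|---|---|---|
| Meek arrival | $\mu$ | $1$ | $1+a$ |
| Prudent arrival | $\nu$ | $0$ | $a$ |
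| Car at $L$ leaves | $1$ | $-1$ | $-2+a$ |
| Car at $L-1$ leaves | $1$ | $-a$ | does not occur |

In both cases the rate-weighted sum of the bounds is $-\gamma$, and that of their squares is at most $6$. Put $x_0=\lceil\lambda+w\rceil$ and $f=(\phi-x_0)_+^2$. Then
$$\mathcal Gf\le-2\gamma(\phi-x_0)_++6.$$
This also holds for a full lot with $N<x_0$, where $\mathcal Gf=0$. For a full lot with $N\ge x_0$, it fails by at most $C\lambda N$, and $\langle\lambda N\mathbf 1_{N\ge x_0}\rangle=o(1)$.

The span is at most the number of arrivals since the lot was last empty, so it has finite moments and $\langle\mathcal Gf\rangle=0$. Therefore
$$\lambda\le\langle L\rangle\le\lambda+w+2+4/\gamma.$$
Here $1/\gamma$ is bounded for $\mu<1$ and equals $\lambda+2$ for $\mu=1$. ∎

### 5.2 Convoys and packets

Mark a parked car and denote its position by $A$. The *convoy* is the interval $[A,L]$. When the marked car leaves, the mark passes to the next car on its right. If there is none, the convoy *dies*.

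Let $K=L-A+1$ be the length of the convoy and $v$ its number of vacancies. The convoy is *solid* if $v=0$. When an end car leaves, the adjacent gap of the convoy, if any, is *shed*.

A prudent driver who finds $v>0$ fills a vacancy of the convoy. One who finds $v=0$ *overflows*: she parks to the left of $A$, unless the lot is full. Let $Q[s,t]$ count the overflows in $[s,t]$.

Let $R$ be the position of the rightmost car to the left of $A$, with $R=0$ if there is none. Every driver parks immediately behind a car or the target. Hence $R$ can increase only by one unit, at an overflow. If $R<A-1$, every overflow parks at $R+1$.

Call a group of cars a *packet* if each new member parks immediately behind its rightmost member, or at spot $1$ when the group is empty. By (1) and (2), fewer than $2\lambda T$ cars arrive during any car's stay. This gives the following fact.

> **Packet bound.** A packet of initial diameter at most $d$ always has diameter at most $d+2\lambda T$. After time $T$, its diameter is at most $2\lambda T$.

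In Sections 5.2–5.4 we assume $1<\mu\le2$, put $b=2-\mu$, fix $0<\delta<1/20$, and set $\tau=2/\delta$.

**Lemma 2.** *There is a random walk $W$, stepping up at rate $\mu$ and down at rate $2$, for which the following is overwhelmingly likely. If the convoy lives and the lot is not full during $[s,t]$, then*
$$K(t)-K(s)\le W(t)-W(s)+T\le-b(t-s)+CT(1+\sqrt{t-s}).\tag{3}$$

*Proof.* Let $W$ step up at meek arrivals and down at departures of end cars. Each such departure lowers $K$ by at least one. While $K=1$, add dummy down-steps at rate one. These compete with death at rate one, so their total number is geometric and is overwhelmingly likely to be at most $T$. After death, continue $W$ independently. The second inequality follows from (2). ∎

**Lemma 3.** *The following is overwhelmingly likely for as long as a convoy lives and its length stays at most $(1-\delta)\lambda$. It becomes solid within time $\tau$. From then on, $v\le T$, every period with $v>0$ lasts at most $T/\lambda$, and*
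$$Q[s,t]=\int_s^t(\lambda-K)\,du+O\Big(T^2(1+t-s)+T\sqrt{\lambda(t-s)}\Big).\tag{4}$$

*Proof.* The number $v$ rises by one at rate at most $(1-\delta)\lambda$. When positive, it falls by one at rate $\nu$, and shedding only lowers it further. So $v$ is dominated by a single-server queue with these rates.

This queue starts below $\lambda$ and has drift $-(\delta\lambda-\mu)$, so by (2) it empties within time $\tau$. A later busy period exceeds height $T$ or duration $T/\lambda$ with probability $O(e^{-cT})$, for some $c>0$. This proves the first three assertions.

Counting vacancies gives
$$Q=\text{prudent arrivals}-\text{interior departures}+\text{vacancies shed}+v(t)-v(s).$$
Interior departures have intensity $K-O(T)$. End departures have intensity at most $2$, and each sheds at most $T$ vacancies. Now (2) gives (4). ∎

### 5.3 $1<\mu\le2$: upper bound

The plan is to gather all cars into one convoy. When that convoy dies, the span is at most the number of drivers who overflowed it. Put
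$$S=\lambda T^2\quad(\mu<2),\qquad S=\lambda^2T^5\quad(\mu=2).$$

*Step 1: at time $T$ there are at most two groups.* Let $x_*=\min_{[0,T]}L-2\lambda$. Suppose a driver parks in $[1,x_*]$ during $[0,T]$. Her gap extends to the unbroken run of cars ending at $L$. That run has fewer than $2\lambda$ cars, so it lies beyond $x_*$.

Thus the cars in $[1,x_*]$ form a packet, of diameter at most $2\lambda T$ at time $T$. The cars beyond $x_*$ then lie in an interval of length $L(T)-x_*\le3\lambda T$.

*Step 2: one group remains.* At time $T$, mark the leftmost car beyond $x_*$. Let $\sigma_1$ be the first time that this convoy dies or $R=A-1$. Until then the lot is not full, and the cars to the left of $A$ form a packet. So at time $\sigma_1$ all cars lie in an interval of length at most $K(\sigma_1)+4\lambda T+1$, where $K=0$ for a dead convoy.

At time $\sigma_1$, start a second convoy by marking the leftmost car in the lot. Let $\sigma_2$ be the first time that it dies or the lot is full.

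For $\mu<2$, applying (3) to both convoys gives $\sigma_2=O(\lambda T)$. For $\mu=2$, the walk $W$ is symmetric. With probability $1-O(T^{-1/2})$, such a walk falls by $k$ within time $k^2T/20$ and before rising by $kT/20$. Apply this with $k=4\lambda T$ to the first convoy, and then with $k=\lambda T^2$ to the second. In both cases,
$$\Pr(\sigma_2\le S)\to1.$$

*Step 3: the span falls.* If the lot is full at $\sigma_2$, then $L(\sigma_2)\le\lambda+w$. Otherwise the second convoy dies. It started with $R=0$, so
$$L(\sigma_2)\le Q[\sigma_1,\sigma_2].\tag{5}$$
Only meek arrivals can raise the span above $\lambda+w$. Hence
$$L(S)\le\max\{L(\sigma_2),\lambda+w\}+2\mu S.\tag{6}$$
For $\mu=2$, we have $Q[\sigma_1,\sigma_2]\le2\lambda S$, and so $L(S)\le3\lambda^3T^5$.

For $\mu<2$, we estimate (5) more carefully. At the first overflow the convoy is solid, so $K\le\lambda+w$. By (3), within a further time $3\delta\lambda/b$ it dies or its length falls to at most $(1-2\delta)\lambda$. Thereafter its length stays below $(1-\delta)\lambda$, and after another time $\tau$ formula (4) applies. Up to this point there have been at most $7\delta\lambda^2/b$ overflows.

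The remaining lifetime is $O(\lambda)$. Applying (3) from $t$ to just before $\sigma_2$ gives
$$K(t)\ge b(\sigma_2-t)-o(\lambda).$$
Therefore
$$Q[\sigma_1,\sigma_2]\le\frac{7\delta\lambda^2}{b}+\int_0^{\lambda/b}(\lambda-bu)\,du+o(\lambda^2)=(1+14\delta+o(1))\frac{\lambda^2}{2b}.$$
Since $L(S)$ has the stationary distribution and $\delta$ is arbitrary, (6) proves the upper bounds in Theorem 2(b) and (c). ∎

We record a by-product. By (1), the lot does not empty, so the second convoy cannot die before it has overflowed. Just before its first overflow it is solid and contains every car. Consequently, with probability tending to one,
$$\text{all cars form one unbroken run at some time in }[0,S].\tag{7}$$

### 5.4 $1<\mu\le2$: lower bound

Call a time *good* if the last $K_0=\lceil(1-4\delta)\lambda\rceil$ spots of the span are occupied. Define two times $t_0,t_1$ and a distance $D$ as follows.

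| | $t_0$ | $t_1$ | $D$ |
|---|---|---|---|
| $1<\mu<2$ | $\delta\lambda/b$ | $(1-5\delta)\lambda/b$ | $(1-10\delta)\lambda^2/(2b)$ |
| $\mu=2$ | $t_1/2$ | $\lambda^2/T^3$ | $\delta\lambda t_1/2$ |

In both cases $T\sqrt{t_1}=o(\lambda)$ and $t_1=o(D)$.

We show that the span advances steadily after a good time. Moreover, either another good time occurs soon, or every car ends up beyond $D$. In the next two lemmas, time is measured from a good stopping time, and the conclusions are overwhelmingly likely.

**Lemma 4.** *Uniformly for $0\le t\le t_1$,*
$$L(t)=\ell(t)+o(\lambda),\qquad\text{where }\ell(t)=L(0)+(\mu-1)t.$$

*Proof.* Follow the convoy formed by the last $K_0$ cars. Stop at $t_1$, or earlier if its length leaves $[\delta\lambda/2,(1-\delta)\lambda]$. Lemma 3 applies until then.

An end car acquires a vacant neighbor inside the convoy only through the departure of an end car or of its neighbor. Such departures have total rate at most $4$. By Lemma 3, the total time during which an end car has such a neighbor is at most $5t_1T/\lambda$.

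By (2), there are $O(t_1T/\lambda+T^2)$ end departures during that time. Each sheds at most $T$ vacancies, so the total shed is
$$O(t_1T^2/\lambda+T^3)=o(\lambda).$$

Let $F[s,t]$ count the prudent drivers who find the lot full. By (2),
$$A(t)=A(0)+t+o(\lambda),\qquad L(t)-L(s)=(\mu-1)(t-s)+F[s,t]+o(\lambda).$$
At each event counted by $F$, we have $L=N=\lambda+O(w)$. Apply the second formula between the first and last such events. Since $\mu>1$, their total number is $o(\lambda)$.

Hence $L(t)=\ell(t)+o(\lambda)$ and $K(t)=K_0-bt+o(\lambda)$, up to and including the stopping time. The latter formula rules out stopping before $t_1$. ∎

**Lemma 5.** *If no time in $[t_0,t_1]$ is good, then at time $t_2=t_1-\tau$ every car lies beyond $D$.*

*Proof.* Define the *depth* of position $x$ at time $t$ to be $\ell(t)-x$. The *band* consists of the depths in $[(1-3\delta)\lambda,(1-2\delta)\lambda]$.

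*Few cars park in the band.* Suppose a car parks in the band at a time $s\in[t_0,t_2]$ and stays longer than $\tau$. Mark it. By Lemma 4, its convoy has length between $K_0$ and $(1-\delta)\lambda$ throughout $[s,s+\tau]$. By Lemma 3 this convoy becomes solid, which produces a good time, contrary to assumption.

Each arriving car stays longer than $\tau$ with probability $e^{-\tau}$, independently of the past. It is overwhelmingly likely that one of the first $\lfloor T\rfloor$ cars to park in the band after $t_0$ does so, if there are that many. Hence at most $T$ cars park in the band during $[t_0,t_2]$.

*The lot splits in two.* A car's depth increases by at most $T$ during its stay. The depths in the band that are visited during $[t_0+T,t_2]$ are therefore covered by at most $T+1$ intervals of length $T$. So the band contains an interval $[y-2,y+2]$ that no car visits during this period.

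At time $t_0+T$, mark the leftmost car of depth less than $y$. The cars to the left of this convoy remain exactly those of depth greater than $y$. Indeed, a new car to the left of the convoy parks next to such a car or next to the target, whose depth is $\ell(t)\ge\lambda-w>y+2$.

The convoy cannot die before $t_2$, because the last car has depth $o(\lambda)$. Also $R<A-1$ throughout. Thus the lot is never full, and the cars to the left of $A$ form a packet. By (3),
$$\lambda-K(t)\ge2\delta\lambda+b(t-t_0)-o(\lambda).\tag{8}$$
In particular, (4) applies from time $t_0+T+\tau$ on.

*The packet advances at the overflow rate.* Each overflow raises $R$ by one. We must bound the setbacks that occur when the car at $R$ leaves.

Let $h=\lambda^{-1/2}$ and $t\in[t_0+2T,t_2]$. By (4) and (8), at least $\delta\sqrt\lambda$ cars join the packet during $[t-h,t]$. Cars whose stay is at most $h$ arrive at rate at most $\lambda h$, so by (2) at most $1+2T$ of them arrive in this window. Hence some car that joined the packet in the window is still present at $t$.

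That car was at $R$ when it arrived, and at most $2\sqrt\lambda$ cars have arrived since. Every setback is therefore at most $2\sqrt\lambda$. There are at most $2t_1$ setbacks, so (4) yields
$$R(t_2)\ge\int_{t_0+2T}^{t_2}(\lambda-K)\,dt-o(\lambda t_1).$$

For $\mu<2$, the integrand is at least $bt$ by (8). Thus
$$R(t_2)\ge\frac b2(t_1^2-t_0^2)-o(\lambda^2)=(1-10\delta+24\delta^2-o(1))\frac{\lambda^2}{2b}.$$
For $\mu=2$, we get $R(t_2)\ge(1-o(1))\delta\lambda t_1$. In both cases $R(t_2)>D+2\lambda T$, and the packet bound completes the proof. ∎

*Proof of the lower bounds in Theorem 2(b) and (c).* By (7), with probability tending to one the first good time $s_0$ is at most $S$. Let $s_{k+1}$ be the first good time at or after $s_k+t_0$, and put $c=(\mu-1)/2$.

If $s_{k+1}\le s_k+t_1$, Lemma 4 gives
$$L(s_{k+1})\ge L(s_k)+c(s_{k+1}-s_k).$$
Otherwise, Lemma 5 places every car beyond $D$ at time $s_k+t_2$. A driver can park to the left of the leftmost car only when all cars form an unbroken run, and by (1) such a time is good. So every car remains beyond $D$ up to and including $s_{k+1}$.

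By induction, $L(s_k)\ge\min\{D,c(s_k-s_0)\}$. Lemma 4 covers the first $t_1$ time units after each $s_k$, and any remaining time before $s_{k+1}$ has $L\ge D$. Hence
$$L(t)\ge\min\{D,c(t-s_0)\}-Ct_1\qquad(s_0\le t\le\lambda^4).$$
At $t=\lambda^4$ this gives $L\ge(1-o(1))D$. For $\mu<2$, let $\delta\to0$. For $\mu=2$, note that $D=\delta\lambda^3/(2T^3)$. ∎

### 5.5 $\mu>2$

A convoy now gains cars faster than its ends lose them. We show that it survives, and keeps moving, for an exponentially long time.

*Proof of Theorem 2(d).* The upper bound follows from Lemma 1 and Markov's inequality, since $L$ is at most the number of arrivals since the lot was last empty.

For the lower bound, choose $\alpha>0$ with $e^\alpha<\min\{2,\mu/2\}$. Then
$$c_0=\mu(1-e^{-\alpha})-2(e^\alpha-1)>0.$$
Set
$$\beta=6(4+3\mu),\qquad\kappa=\min\Big\{\frac16,\frac{c_0}{2\beta}\Big\},\qquad m=\lfloor\kappa\lambda\rfloor.$$
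We cap the length of the convoy at $m$: whenever an arrival makes $K=m+1$, we pass the mark to the next car. This does not change the parking process. Define
$$g(v)=1+\frac{\beta2^v}\lambda,\qquad f=e^{-\alpha K}g(v),\qquad\tilde f=e^{-\alpha L}g(v).$$

For $0\le j\le v$, we have $e^{\alpha j}g(v-j)\le g(v)+2^v-1$. When $K\ge2$, the contributions to $e^{\alpha K}\mathcal Gf$ are therefore bounded as follows.

| Event | Upper bound |
|---|---|
| Interior departure | $\beta\kappa2^v$ |
| Prudent arrival | $-\frac13\beta2^v\mathbf 1_{v\ge1}$ |
| End departure | $2(e^\alpha-1)g+4(2^v-1)$ |
| Meek arrival, $K<m$ | $-\mu(1-e^{-\alpha})g$ |
| Meek arrival, $K=m$ | $\mu(2^v-1)$ |

Adding them gives
$$e^{\alpha K}\mathcal Gf\le-c_0g+\beta\kappa2^v-\tfrac13\beta2^v\mathbf 1_{v\ge1}+(4+\mu)(2^v-1)+\mu g\mathbf 1_{K=m}.$$
For $v\ge1$, the terms after $-c_0g$ have a nonpositive sum, because $g\le2^{v+1}$. For $v=0$, their sum is at most $c_0g/2+2\mu\mathbf 1_{K=m}$.

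The same bound holds for $e^{\alpha L}\mathcal G\tilde f$ without the last term. This is because a meek arrival always raises $L$, while passing the mark cannot increase $\tilde f$. Thus
$$\mathcal Gf\le2\mu e^{-\alpha m},\qquad\mathcal G\tilde f\le-\tfrac12c_0\tilde f.\tag{9}$$

Fix $k$ with $2e^{\alpha(1-k)}\le1/4$. Whenever no attempt is in progress and the last $k$ spots of the span are occupied, begin an *attempt* with these cars as the convoy. End the attempt when $K=1$.

The mean wait for an attempt is bounded, uniformly in the state and in $\lambda$. Indeed, with probability bounded below, meek arrivals build a run of $k$ cars within unit time before any car of that run leaves.

Let $t_*=e^{\alpha m/2}$. An attempt starts with $f\le2e^{-\alpha k}$ and ends with $f\ge e^{-\alpha}$. By (9) and optional stopping, it ends within time $t_*$ with probability at most
$$e^\alpha\big(2e^{-\alpha k}+2\mu t_*e^{-\alpha m}\big)\le\tfrac12.$$
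So the mean number of attempts begun in $[0,t_*]$ is at most two.

By the second inequality in (9), the probability that an attempt is still in progress at age $s$ with $L\le x$ is at most $\min\{1,2e^{\alpha x-c_0s/2}\}$. Integrating over $s$, each attempt spends a mean time $O(1+x)$ with $L\le x$. Adding the waits between attempts and using stationarity,
$$t_*\Pr(L\le x)\le C(1+x).$$
Take $x=\sqrt{t_*}$. This proves the claim with $c(\mu)=\alpha\kappa/5$. ∎

## 6. Discussion

We determined how many meek drivers a lot can absorb while its span stays of order $\lambda$. The best possible tolerance is $\ln\lambda+O(1)$ meek cars, and an optimistic majority achieves it. Among fixed values of $\mu$, a prudent majority tolerates exactly those with $\mu\le1$.

This changes the comparison between the two strategies. The cost in [1] is the distance driven in the lot plus the distance walked, which lies between $L$ and $3(L+1)$ for every driver. For any fixed $\mu>1$, the typical cost is therefore of order $\lambda$ with an optimistic majority, but at least of order $\lambda^2$ with a prudent one. A meek fraction $\mu/\lambda$, which vanishes as $\lambda\to\infty$, reverses the ranking found in [1]. Prudent drivers fill the vacancies near the last car, so the span cannot fall back quickly when that car leaves.

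Three finer questions remain open: the limiting distribution of $L/\lambda$ at $\mu=1$, the logarithmic correction at $\mu=2$, and the exact exponential growth rate for $\mu>2$. Our proofs in the quadratic and cubic regimes also use the rule that a prudent driver goes to the left end of a gap, however long it is. It would be interesting to know what remains of these regimes when drivers can see only a bounded distance ahead.
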